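# Exact Stability Region of the Dual Consensus Proximal Algorithm for Sharing Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The dual consensus proximal algorithm (DCPA) solves multi-agent sharing problems at a linear rate, even when the coupling function is non-smooth. Its known step-size ranges vanish with the strong convexity of the local costs, whereas those of centralized primal-dual methods do not. We ask which step-sizes make DCPA converge for all convex local costs. For quadratic coupling functions, including equality constraints, we give a necessary and sufficient condition. For every other convex coupling function, joined with two linear constraints, we show that DCPA can cycle on every network, however small its step-sizes are. Three linear inequality constraints already suffice. We then modify the algorithm so that the exact region for equality constraints becomes valid for all convex sharing problems. Under the assumptions originally used for DCPA, the modified method converges linearly throughout that region.**

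***Index Terms*—Sharing problem, dual consensus, primal-dual algorithm, step-size, periodic orbit.**

## I. Introduction

Let $K\ge 2$ agents, linked by a communication graph, jointly solve the *sharing problem*

$$\min_{w_1,\dots,w_K}\ \sum_{k=1}^K\big(J_k(w_k)+R_k(w_k)\big)+h\Big(\sum_{k=1}^K B_kw_k\Big).\tag{1}$$

All functions are convex and each $J_k$ is smooth. The data $J_k$, $R_k$ and $B_k\in\mathbb R^{E\times Q_k}$ are private to agent $k$, and $h$ is public.

Alghunaim, Lyu, Yan and Sayed [1] proposed DCPA for (1) and proved its linear convergence under the assumptions used for centralized methods. Their key device, adapted from [2], is to enforce consensus on the *argument* of the proximal map of $h^*$ instead of on its output. Both of their theorems require a dual step-size of order $\nu/\max_k\|B_k\|^2$ or less, where $\nu$ is the strong-convexity constant of the costs.

There are reasons to suspect that this restriction comes only from the analysis. For a single agent, DCPA is the Condat–Vũ method [3], [4], whose step-size condition does not involve $\nu$. DCPA also contains an extrapolation step, included because such steps help without strong convexity [1, Remark 3]. Its stable step-sizes, however, have only been charted numerically, on one example [1, Fig. 3]. This work determines when the dependence on $\nu$ can be removed.

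### A. Related Works

The framework of [5] extends DCPA and improves its rate. The accelerated methods of [6] converge for general $h$ by solving a subproblem at each iteration. Optimal complexities for affine coupling constraints are obtained in [7]. These results assume strong convexity and give sufficient parameter conditions. The methods of [8], [9] need no strong convexity but treat equality constraints. The Condat–Vũ method can be applied to the reformulation (2) below for any convex data, but it loses the linear-rate guarantee of DCPA (Remark 1). Table I gives a summary.

In the centralized setting, the classical bound on the product of the primal and dual step-sizes can be enlarged by the sharp factor $4/3$ [10]–[12]; see [13] for recent related results. Our sufficiency proof borrows from this literature the use of monotonicity between consecutive iterates. Cycles have served as counterexamples for other first-order methods [14], [15]. Ours is found by harmonic balance with a fixed-point argument, a classical approach in control [16].

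**TABLE I.** Convergence results for (1). SC means strongly convex.

| Method | $J_k$ | $h$ | Step-size condition | Linear rate under Assumption 3 |
|---|---|---|---|---|
| DCPA [1], NPGA [5] | SC | as in Assumption 3 | sufficient | yes |
| [6] | SC | general | sufficient, inner solver | yes, accelerated |
| [3], [4] applied to (2) | convex | general | sufficient | no uniform rate |
| DCPA, Theorem 1 | convex | quadratic | necessary and sufficient | not addressed |
| PM-DCPA, Theorem 3 | convex | general | necessary and sufficient | yes |

### B. Contribution

Which step-sizes make DCPA converge for *all* convex local costs? Let $\mu_w,\mu_y,\mu_x$ be its step-sizes, let the $J_k$ be $\delta$-smooth, and let $\|B_k\|\le\sigma$.

- For $\mu_x<2$, we find the exact region for each quadratic $h$, each network and each choice of the $B_k$. The step-sizes that serve all such data are precisely those with $\mu_x<2$ and
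$$6\mu_w\mu_y\sigma^2\le(2-\mu_w\delta)(2-\mu_x).$$
- Any non-quadratic coupling function, joined with two linear constraints, destroys the entire region. For every step-size in it, DCPA has a periodic orbit on some problem with strongly convex quadratic costs.
- We propose a single-loop variant that has the above region for all convex $h$ and keeps the linear convergence of DCPA.

*Notation:* We write $\|x\|_M^2=x^{\mathsf T}Mx$ and $\Delta f_i=f_i-f_{i-1}$. The pseudo-inverse of $M$ is $M^\dagger$, the indicator function of a set $S$ is $\iota_S$, and $\jmath=\sqrt{-1}$. Standard facts on proximal maps and monotone operators can be found in [17].

## II. Decentralized Saddle-Point Formulation

### A. Formulation and Assumptions

Let $w=\mathrm{col}\{w_k\}$, $\mathcal J(w)=\sum_kJ_k(w_k)$ and $\mathcal R(w)=\sum_kR_k(w_k)$. Let $B=[B_1\cdots B_K]$ and $\mathcal B_d=\mathrm{blkdiag}\{B_k\}$. The following assumptions are those of [1]. The first two hold throughout.

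*Assumption 1:* $\mathcal J$ is convex and $\delta$-smooth, and $\mathcal R$ and $h$ are closed, proper and convex. Problem (1) has a solution, and $B(\operatorname{ri}\operatorname{dom}\mathcal R)$ meets $\operatorname{ri}\operatorname{dom}h$.

*Assumption 2:* The combination matrix $A=[a_{kl}]$ of the network is symmetric, doubly stochastic and primitive.

*Assumption 3:* $\mathcal J$ is strongly convex, and either (I) $h$ is smooth, or (II) $\mathcal R=0$ and $B$ has full row rank.

Put $C=\frac12(I-A)$, $\mathcal A=A\otimes I_E$ and $\mathcal L=C^{1/2}\otimes I_E$. Then $0\preceq\mathcal L^2\prec I$, and the null space of $\mathcal L$ consists of the consensus vectors. With local dual copies $y=\mathrm{col}\{y_k\}$ and $\mathcal H^*(y)=\frac1K\sum_kh^*(y_k)$, problem (1) is equivalent to

$$\min_{w,x}\max_y\ \mathcal J(w)+\mathcal R(w)+y^{\mathsf T}(\mathcal B_dw+\mathcal Lx)-\mathcal H^*(y).\tag{2}$$

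### B. Dual Consensus Proximal Algorithm

Starting from arbitrary $w_{-1},y_{-1}$ and from $x_{-1}=0$, DCPA [1, (16)] iterates

$$\begin{aligned}
w_i&=\mathrm{prox}_{\mu_w\mathcal R}\big(w_{i-1}-\mu_w\nabla\mathcal J(w_{i-1})-\mu_w\mathcal B_d^{\mathsf T}y_{i-1}\big),\\
v_i&=(I-\mathcal L^2)y_{i-1}+\mu_y\mathcal B_d(2w_i-w_{i-1})+\mathcal Lx_{i-1},\\
x_i&=x_{i-1}-\mu_x\mathcal Lv_i,\qquad y_i=\mathrm{prox}_{\mu_y\mathcal H^*}(v_i),
\end{aligned}\tag{3}$$

with positive step-sizes. We say that a run *converges* if $(w_i,y_i)\to(w^\star,\mathbb 1\otimes y^\star)$, where $(w^\star,y^\star)$ is a primal-dual solution of (1).

## III. Proposed Decentralized Solution

In (3), the variables $w$ and $x$ respond to different prices, $y$ and $v$. Theorem 2 will show that this mismatch can sustain an oscillation. The following *price-matched* algorithm (PM-DCPA) gives both variables the same price $p$:

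$$\begin{aligned}
w_i&=\mathrm{prox}_{\mu_w\mathcal R}\big(w_{i-1}-\mu_w\nabla\mathcal J(w_{i-1})-\mu_w\mathcal B_d^{\mathsf T}p_{i-1}\big),\\
v_i&=(I-\mathcal L^2)p_{i-1}+\mu_y\mathcal B_d(2w_i-w_{i-1})+\mathcal Lx_{i-1},\\
y_i&=\mathrm{prox}_{2\mu_y\mathcal H^*}(v_i+\mathcal As_{i-1}),\qquad s_i=\tfrac12(v_i+\mathcal As_{i-1}-y_i),\\
p_i&=v_i-s_i,\qquad x_i=x_{i-1}-\mu_x\mathcal Lp_i.
\end{aligned}\tag{4}$$

The initial values are arbitrary, except that $x_{-1}\in\operatorname{range}\mathcal L$, for example $x_{-1}=0$. If the agents store $\mathcal Lx_i$ in place of $x_i$, only the network matrix $\mathcal A$ appears. An iteration takes one gradient, two proximal steps and one communication round. In that round agent $k$ sends the two vectors $p_{k,i},s_{k,i}$, where DCPA sends one. By construction,

$$s_i\in\mu_y\partial\mathcal H^*(y_i),\qquad p_i=y_i+s_i-\mathcal As_{i-1}.\tag{5}$$

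The price therefore also penalizes disagreement among the local subgradients.

*Remark 1 (The obvious repair loses the rate):* One could simply replace $v_i$ by $y_i$ in the $x$-update of (3). For $\mu_x=1$ this gives the Condat–Vũ method for (2). Take $K=E=2$, $B_k=I$, $J_k=\frac\delta2\|\cdot\|^2$ and $R_k=0$. Let $h$ be the indicator of a disc with the origin on its boundary. Assumption 3-II holds, and the only fixed point with $x\in\operatorname{range}\mathcal L$ is zero.

Start from $w=y=0$ and $\mathcal Lx=\mathrm{col}\{te,-te\}$, with $e$ a unit tangent to the disc at the origin. The first step has length $O(t^2)$. Since the iteration is Lipschitz, so does the $i$th step for each fixed $i$. The ratio of the $i$th error to the initial error thus tends to one as $t\to0$, and no bound of the form (10) below can hold.

## IV. Stability Results

Call $h$ *quadratic* if the graph of $\partial h$ is an affine set. These functions are the convex quadratics restricted to affine sets, and they include least-squares losses and equality constraints. Equivalently, $\mathrm{prox}_{(\mu_y/K)h^*}$ is affine. Its linear part $P$ is then symmetric, with $0\preceq P\preceq I$, and $\mathcal P=I_K\otimes P$ commutes with $\mathcal L$. Define

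$$W=(I-\tfrac{\mu_x}2\mathcal L^2)\mathcal P^\dagger,\qquad M=W+I-\mathcal L^2 .$$

Our step-size condition is

$$\mu_w\delta<2,\qquad \frac{3\mu_w\mu_y}{2-\mu_w\delta}\|\mathcal B_d^{\mathsf T}y\|^2<\|y\|_M^2\quad\text{for all }0\ne y\in\operatorname{range}\mathcal P.\tag{6}$$

For equality constraints $\mathcal P=I$, and (6) reads

$$\boxed{\ \mu_w\delta<2,\qquad\frac{3\mu_w\mu_y}{2-\mu_w\delta}\,\mathcal B_d\mathcal B_d^{\mathsf T}+\Big(1+\frac{\mu_x}2\Big)\mathcal L^2\prec2I.\ }\tag{7}$$

When $\mu_x<2$, (7) implies (6) for every $\mathcal P$, because $\mathcal P^\dagger\succeq I$ on the range of $\mathcal P$.

### A. Auxiliary Results

*Lemma 1 (Fixed points):* Recursions (3) and (4) have fixed points with $x\in\operatorname{range}\mathcal L$. At every fixed point, $y=\mathbb 1\otimes y^\star$ and $(w,y^\star)$ is a primal-dual solution. For (4), also $p=y$ and $\mathcal Ls=0$.

*Proof:* See Appendix A. ∎

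*Lemma 2 (Descent inequality):* Let $\mu_x<2$, and consider either of the following settings.

- (a) DCPA with quadratic $h$ under (6). Put $z_i=(w_i,y_i,\mathcal Px_i)$ and $\varepsilon_i=\|\Delta z_i\|$.
- (b) PM-DCPA with any $h$ under (7). Put $z_i=(w_i,p_i,x_i,s_i)$ and $\varepsilon_i=\|\Delta z_i\|+\|\mathcal Ls_i\|$.

There are $c_1,c_2,c_3>0$ such that, for every run and every fixed point with state $z^o$, some sequence $V_i$ satisfies

$$c_1\|z_i-z^o\|^2\le V_i\le c_2\|z_i-z^o\|^2,\qquad V_{i+1}\le V_i-c_3\varepsilon_{i+1}^2\qquad(i\ge0).\tag{8}$$

*Proof:* See Appendix B. ∎

### B. Stability Region of DCPA

*Theorem 1 (Quadratic coupling):* Let $\mu_x<2$. Fix the network, $\delta$, the matrices $B_k$, and a quadratic $h$ whose domain meets the range of $B$. DCPA converges for all $\mathcal J,\mathcal R$ satisfying Assumption 1 and all initial points if, and only if, (6) holds. If (6) is violated, convergence fails already for $\mathcal J=\frac\delta2\|\cdot\|^2$ and $\mathcal R=0$.

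*Corollary 1 (Network-independent region):* Fix $\delta,\sigma>0$. Positive step-sizes make DCPA converge for all networks, all quadratic $h$, all $\|B_k\|\le\sigma$, and all admissible costs and initial points if, and only if,

$$\mu_x<2,\qquad 6\mu_w\mu_y\sigma^2\le(2-\mu_w\delta)(2-\mu_x).\tag{9}$$

*Proof of both statements:* See Appendix C. ∎

The elastic net in [1, Fig. 3] has $h=\frac\gamma2\|\cdot-b\|^2$, so $P=(1+\frac{\mu_y}{K\gamma})^{-1}I$. For $\mu_x<2$, condition (6) guarantees convergence for all $\ell_1$ weights, and it is the exact threshold when those weights vanish. The next theorem shows that the quadratic form of $h$ is essential.

*Theorem 2 (Non-quadratic coupling):* Fix any network, any $\mu_w,\mu_y,\delta,\sigma>0$ and any $\mu_x\in(0,2)$. Let $h_0$ be a closed proper convex function on $\mathbb R^m$ that is not quadratic, and let

$$h(t,t')=h_0(t)+\iota_{\mathcal K}(t'),\qquad \mathcal K=\{0\}\subset\mathbb R^2\ \text{ or }\ \mathcal K=(-\infty,0]^2 .$$

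There are strongly convex $\delta$-smooth quadratics $J_k$ and full-row-rank matrices $B_k$ with $\|B_k\|\le\sigma$ such that, with $R_k=0$, some run of DCPA is periodic and has non-constant $w_i$.

*Proof:* See Appendix D. ∎

Take $\mathcal K=\{0\}$. Theorems 1 and 2 then say that a convergent step-size rule with $\mu_x<2$, based only on $\delta$, $\sigma$, $h$ and the network, exists *if and only if $h_0$ is quadratic*. Taking $h_0=\iota_{(-\infty,0]}$ and the second choice of $\mathcal K$ gives a cycle for three linear inequality constraints.

These examples satisfy Assumption 3-II. They are consistent with [1], since they are chosen after the step-sizes and have a very small strong-convexity constant.

### C. Convergence of PM-DCPA

*Theorem 3 (General coupling):* Let $\mu_x<2$, and fix the network, $\delta$ and the matrices $B_k$. PM-DCPA converges for all $\mathcal J,\mathcal R,h$ satisfying Assumption 1 and all initial points if, and only if, (7) holds. If (7) and Assumption 3 hold, there are a fixed point $z^o$ and constants $\Lambda>0$, $\gamma<1$ such that every run satisfies

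$$\|z_i-z^o\|\le\Lambda\gamma^i\|z_{-1}-z^o\|,\qquad z_i=(w_i,p_i,x_i,s_i).\tag{10}$$

*Proof:* See Appendix E. ∎

For example, $\mu_w=1/\delta$, $\mu_y=\delta/(6\sigma^2)$ and $\mu_x=1$ satisfy (7) on every network. This one choice solves every convex sharing problem under Assumption 1, and does so linearly whenever Assumption 3 holds.

## V. Conclusion

Enforcing consensus before the proximal step gives DCPA its linear rate for non-smooth coupling, but it also allows cycles when the local costs are only weakly curved. We found the exact stability region for quadratic coupling, showed that no other coupling function retains such a region once two linear constraints are added, and restored the region by matching the prices in the two primal updates.

We have not treated $\mu_x\ge2$ on a particular network, a range that Corollary 1 excludes for network-independent rules. We have also not studied whether the cycles attract nearby runs. PM-DCPA is not accelerated, and we do not claim better complexity bounds than those of [6], [7].

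## Appendix A: Proof of Lemma 1

For (3), this is [1, Lemma 2]; the component of $x$ in the null space of $\mathcal L$ can be discarded. A fixed point of (3) gives one of (4) on setting $p=y$ and $s=v-y$.

Conversely, a fixed point of (4) has $\mathcal Lp=0$ and, by (5), $p=y+2\mathcal L^2s$. All agents use the same monotone operator $\partial h^*$, so

$$s^{\mathsf T}\mathcal L^2y=\tfrac14\sum_{k,l}a_{kl}(s_k-s_l)^{\mathsf T}(y_k-y_l)\ge0.$$

Hence $0=s^{\mathsf T}\mathcal L^2p\ge2\|\mathcal L^2s\|^2$. It follows that $\mathcal Ls=0$ and $p=y$. Thus $v=y+s$ is a consensus vector, and $(w,x,y,v)$ is a fixed point of (3). ∎

## Appendix B: Proof of Lemma 2

**Normalization.** Divide $w$ by $\sqrt{\mu_w}$ and all other variables by $\sqrt{\mu_y}$, and rescale the arguments of $\mathcal J,\mathcal R,h^*$ accordingly. The recursions then have $\mu_w=\mu_y=1$, the matrix $\mathcal B=\sqrt{\mu_w\mu_y}\,\mathcal B_d$, and the smoothness constant $a=\mu_w\delta$. *We use this normalization in all remaining appendices.*

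Put $\alpha=1-a/2$, which lies in $(0,1]$ here. In case (a), write $p_i=y_i$. In case (b), set $\mathcal P=I$ in $W$ and $M$. Tildes denote errors from the fixed point, so $\tilde p_i\in\operatorname{range}\mathcal P$ for $i\ge0$. Matrix inequalities below are understood on that range. Since (6) and (7) are strict, there is $\alpha'\in(0,\alpha)$ with

$$\tfrac{3}{2\alpha'}\mathcal B\mathcal B^{\mathsf T}\prec M.\tag{11}$$

Let $e_i=w_{i+1}-w_i$, $\pi_i=\mathcal B^{\mathsf T}\tilde p_i$ and $u_i=\mathcal B(2\tilde w_i-\tilde w_{i-1})$.

**Primal update.** Compare two applications of the $w$-update. Let $\bar w,\bar p,\bar w^+$ be the differences of their inputs and outputs, and let $\bar g,\bar r$ be the differences of the gradients and subgradients used. Then $\bar w^+-\bar w+\bar g+\bar r=-\mathcal B^{\mathsf T}\bar p$. Monotonicity and cocoercivity give

$$\bar r^{\mathsf T}\bar w^+\ge0,\qquad \bar g^{\mathsf T}\bar w^+\ge\tfrac1a\|\bar g\|^2+\bar g^{\mathsf T}(\bar w^+-\bar w)\ge-\tfrac a4\|\bar w^+-\bar w\|^2 .$$

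Take the inner product of the equation with $\bar w^+$. Comparing step $i+1$ first with the fixed point and then with step $i$, we obtain

$$\tfrac12\Delta\|\tilde w_{i+1}\|^2+\tfrac\alpha2\|e_i\|^2\le-\pi_i^{\mathsf T}\tilde w_{i+1},\qquad
\tfrac12\Delta\|e_i\|^2+\tfrac\alpha2\|\Delta e_i\|^2\le-(\Delta\pi_i)^{\mathsf T}e_i.\tag{12}$$

Since $2\tilde w_i-\tilde w_{i-1}=\tilde w_{i+1}-\Delta e_i$, we also have

$$\tilde p_i^{\mathsf T}u_i=\pi_i^{\mathsf T}\tilde w_{i+1}-\Delta(\pi_i^{\mathsf T}e_i)+(\Delta\pi_i)^{\mathsf T}e_{i-1}.$$

Define $U_i=\frac12\|\tilde w_{i+1}\|^2+\pi_i^{\mathsf T}e_i+(\frac14+\frac\alpha2)\|e_i\|^2$. Adding the first inequality of (12) to half of the second gives

$$\Delta U_i+\tilde p_i^{\mathsf T}u_i\le(\Delta\pi_i)^{\mathsf T}(e_{i-1}-\tfrac12e_i)-\alpha\Theta_i,$$

where

$$\Theta_i=\tfrac12\|e_{i-1}\|^2+\tfrac14\|\Delta e_i\|^2=\tfrac23\|e_{i-1}-\tfrac12e_i\|^2+\tfrac1{12}\|e_{i-1}+e_i\|^2 .$$

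By Young's inequality,

$$\Delta U_i+\tilde p_i^{\mathsf T}u_i\le\tfrac3{8\alpha'}\|\mathcal B^{\mathsf T}\Delta p_i\|^2-(\alpha-\alpha')\Theta_i.\tag{13}$$

**Dual update.** In both cases we claim that

$$\tilde p_i^{\mathsf T}u_i=\|\tilde p_i\|_W^2-\tilde p_i^{\mathsf T}(I-\mathcal L^2)\tilde p_{i-1}+\Delta S_i+\Gamma_i\tag{14}$$

for suitable $S_i,\Gamma_i\ge0$.

In case (a), $u_i=\tilde v_i-(I-\mathcal L^2)\tilde y_{i-1}-\mathcal L\tilde x_{i-1}$ and $\tilde y_i=\mathcal P\tilde v_i$. Because $\mathcal P$ commutes with $\mathcal L$,

$$\Delta\|\tilde x_i\|_{\mathcal P}^2=-2\mu_x\tilde y_i^{\mathsf T}\mathcal L\tilde x_{i-1}+\mu_x^2\,\tilde y_i^{\mathsf T}\mathcal L^2\tilde v_i .$$

This gives (14) with $S_i=\frac1{2\mu_x}\|\tilde x_i\|_{\mathcal P}^2$ and $\Gamma_i=0$.

In case (b), $u_i=\tilde p_i+\tilde s_i-(I-\mathcal L^2)\tilde p_{i-1}-\mathcal L\tilde x_{i-1}$. Expand $\|\tilde x_i\|^2$ in the same way, and use (5) in the term $\tilde p_i^{\mathsf T}\tilde s_i$. This gives (14) with

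$$S_i=\tfrac1{2\mu_x}\|\tilde x_i\|^2+\tfrac12\|\tilde s_i\|^2,\qquad
\Gamma_i=\tilde y_i^{\mathsf T}\tilde s_i+\tfrac12\|\tilde s_i-\mathcal A\tilde s_{i-1}\|^2+\tfrac12\|\tilde s_{i-1}\|^2_{I-\mathcal A^2}.$$

Here $\tilde y_i^{\mathsf T}\tilde s_i\ge0$ by monotonicity.

**Combination.** Let $M'=W-(I-\mathcal L^2)\succeq(1-\frac{\mu_x}2)\mathcal L^2$. For $i\ge1$, the first two terms on the right of (14) equal

$$\tfrac12\Delta\|\tilde p_i\|_W^2+\tfrac14\|\Delta p_i\|_M^2+\tfrac14\|\tilde p_i+\tilde p_{i-1}\|_{M'}^2 .$$

Put $V_i=U_i+\frac12\|\tilde p_i\|_W^2+S_i$. By (11), (13) and (14), there is $c>0$ with

$$\Delta V_i\le-c\big(\|\Delta w_i\|^2+\|\Delta p_i\|^2+\|\mathcal L(p_i+p_{i-1})\|^2+\Gamma_i\big).$$

The bracket controls $\mathcal Lp_i$, and hence $\Delta(\mathcal Px_i)=-\mu_x\mathcal Lp_i$. In case (b), $I-\mathcal A^2=2\mathcal L^2(I+\mathcal A)$ with $I+\mathcal A\succ0$. So $\Gamma_i$ controls $\mathcal Ls_{i-1}$, then $\Delta s_i$, and then $\mathcal Ls_i$. This proves the descent in (8).

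Finally, $\frac14+\frac\alpha2\ge\frac{3\alpha}4$ and $M\preceq M+M'=2W$. Using (11),

$$\pi_i^{\mathsf T}e_i+\big(\tfrac14+\tfrac\alpha2\big)\|e_i\|^2\ge-\tfrac1{3\alpha}\|\pi_i\|^2\ge-\tfrac29\|\tilde p_i\|_M^2\ge-\tfrac49\|\tilde p_i\|_W^2 .$$

As $\frac49<\frac12$ and $W\succ0$, the quadratic form $V_i-S_i$ is positive definite in $(\tilde w_{i+1},e_i,\tilde p_i)$. Since $\tilde w_i=\tilde w_{i+1}-e_i$, the lower bound in (8) follows. The upper bound holds because the $w$-update is Lipschitz. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

Write $\mathrm{prox}_{\mathcal H^*}(v)=\mathcal Pv+\mathbb 1\otimes y^\circ$ and $x'=\mathcal Px$. The state $z=(w,y,x')$ evolves autonomously, by the $w$-update and

$$y_i=\mathcal P\big[(I-\mathcal L^2)y_{i-1}+\mathcal B(2w_i-w_{i-1})\big]+\mathcal Lx'_{i-1}+\mathbb 1\otimes y^\circ,\qquad x_i'=x'_{i-1}-\mu_x\mathcal Ly_i.\tag{15}$$

**Sufficiency.** By Lemmas 1 and 2, $z_i$ is bounded and $\Delta z_i\to0$. It therefore has a cluster point $z^o=(w,y,\mathcal Px)$ that is fixed under this recursion.

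Put $v=y+\mathcal Bw+\mathcal Lx$. Then $\mathcal P\mathcal Lv=\mathcal Ly=0$. Replacing $x$ by $x-\mathcal L^\dagger v$ makes $v$ a consensus vector and changes neither $\mathcal Px$ nor $\mathcal Pv$. Hence $z^o$ is the state of a fixed point of (3).

Apply (8) to this fixed point. The sequence $V_i$ is nonincreasing and has a subsequence tending to zero. Thus $z_i\to z^o$, which is optimal by Lemma 1.

**Necessity.** Let $\mathcal J=\frac a2\|\cdot\|^2$ and $\mathcal R=0$. The difference of two runs evolves by a linear map $\mathcal T$. For $q\ne1$, put

$$d=1-q,\qquad F(q)=I+\mu_x\frac qd\,\mathcal L^2.\tag{16}$$

For $q\in[-1,0)$, consider the following quadratic form in $w$ and $y\in\operatorname{range}\mathcal P$:

$$-\frac{d+aq}q\|w\|^2-2y^{\mathsf T}\mathcal Bw+\frac1{2-q}\,y^{\mathsf T}\big[F\mathcal P^\dagger-q(I-\mathcal L^2)\big]y.$$

It is positive definite for $q$ near $0$. At $q=-1$ it equals $(2-a)\|w\|^2-2y^{\mathsf T}\mathcal Bw+\frac13\|y\|_M^2$, which is positive definite exactly when (6) holds. So if (6) fails, the form is singular at some $q\in[-1,0)$. A nonzero null vector satisfies

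$$(d+aq)w=-q\mathcal B^{\mathsf T}y,\qquad Fy=\mathcal P\big[q(I-\mathcal L^2)y+(2-q)\mathcal Bw\big].$$

With $x'=-\mu_x\mathcal Ly/d$, it is an eigenvector of $\mathcal T$ with eigenvalue $1/q\le-1$.

Let $\ell$ be a corresponding left eigenvector. The $x'$-component of $\mathcal T(0,0,x')$ is $(I-\mu_x\mathcal L^2)x'$, and $I-\mu_x\mathcal L^2\succ-I$. Therefore $\ell^{\mathsf T}z$ cannot depend on $x'$ alone. We can thus choose two runs with $x_{-1}=0$ whose difference $\bar z_i$ has $\ell^{\mathsf T}\bar z_{-1}\neq0$.

Then $\ell^{\mathsf T}\Delta\bar z_i$ is a nonzero multiple of $q^{-i}$ and has no limit. If both runs converged, (15) would give $\Delta\bar z_i\to0$. This proves Theorem 1.

**Corollary 1.** Since $\mathcal L^2\prec I$, (9) implies (7), and hence (6).

Suppose (9) fails. Take $K=2$, $E=1$, $B_k=\sigma$, $h=\iota_{\{0\}}$ and $a_{12}=c\in(0,1)$. The nonzero eigenvalue of $C$ is $c$. For $c$ close to $1$, the above form is not positive definite at $q=-1$. The eigenvector construction did not use $\mu_x<2$, so it gives a non-convergent solution of the recursion. Replace $x_i$ by $x_i-x_{-1}$, and translate $w_i$ and $\mathcal J$ by $\mathcal B^{-1}\mathcal Lx_{-1}$. The result is a non-convergent run with $x_{-1}=0$. ∎

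## Appendix D: Proof of Theorem 2

We use the two linear constraints to build a slow oscillation in which the agents disagree. We then show that a non-affine proximal map supplies energy to this oscillation, and we choose the curvature of the costs to absorb exactly that energy.

### A. The Problem

Let $\mathsf P=\mathrm{prox}_{h_0^*/K}$. It is nonexpansive, is the gradient of a convex function $\Psi$, and is not affine. Let $C\phi=c\phi$ with $c>0$ and $\frac1K\sum_k\phi_k^2=1$. Note that $\sum_k\phi_k=0$.

There exist $v^\circ,b\in\mathbb R^m$ such that

$$\psi(t)=\frac1K\sum_k\mathsf P(v^\circ+t\phi_kb)\quad\text{is not constant on }[-1,1].\tag{17}$$

Otherwise these averages would be constant for every mollification of $\mathsf P$ as well. Differentiating twice at $t=0$ would show that every mollification is affine, and so $\mathsf P$ would be affine.

Let $\omega=2\pi/N$ for an integer $N$. Agent $k$ has the variable $w_k=(\xi_k,\zeta_k,\zeta_k',\zeta_k'')\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R^2$ and the normalized data

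$$J_k=\tfrac12\big(\nu\xi_k^2+\kappa\|\zeta_k\|^2+\omega\|\zeta_k'\|^2+\kappa\|\zeta_k''\|^2\big)+l_k^{\mathsf T}w_k,$$

$$B_kw_k=\begin{bmatrix}\epsilon b\,\xi_k+\kappa\zeta_k+\sqrt{\kappa\omega}\,\zeta_k'\\[2pt] (\kappa,\ \beta\phi_k)^{\mathsf T}\xi_k+\tau\zeta_k''\end{bmatrix}.$$

We choose $\kappa\le1/6$, $\epsilon$, $\omega$ and $\tau$ positive and sufficiently small, *in this order*. The pair $(\nu,\beta)$, with $\beta>0$, ranges over

$$0\le\nu/\omega\le\tfrac1{10},\qquad\tfrac12\le\beta^2/\omega^2\le\tfrac32.\tag{18}$$

This pair and the vectors $l_k$ are fixed last. Each $B_k$ has full row rank, and small parameters ensure the required smoothness and norm bounds.

Constants in $O(\cdot)$ may depend on the data of the theorem and on $v^\circ,b,\phi,\kappa$, but not on later parameters. Inner products are averaged over the agents and, for sequences, over one period.

### B. The Equations in Frequency

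Expand $N$-periodic sequences as $f_i=\sum_{q^N=1}\hat f(q)q^{-i}$, so that $\Delta$ multiplies $\hat f(q)$ by $d=1-q$. For $q\ne1$,

$$\operatorname{Re}d=\tfrac12|d|^2,\qquad\operatorname{Re}(q/d)=-\tfrac12,\qquad|d|\ge2\sin(\omega/2).$$

From now on $v,y$ denote the coordinates belonging to $h_0$. On the last two rows, we seek a solution on which the proximal map acts as the identity, and we call their dual variables $y',y''\in\mathbb R^K$.

For $q\ne1$, the $x$-update gives $\hat x=-\mu_x\mathcal L\hat v/d$, and likewise on the last two rows. A primal coordinate of curvature $\lambda$ satisfies $(d+\lambda q)\hat w=-q\,(\mathcal B^{\mathsf T}\text{ times the dual coefficient})$. Define $F$ by (16) with $C$ in place of $\mathcal L^2$, and put

$$g=q(2-q)=1-d^2,\qquad \ell_\lambda=\frac{\lambda}{d+\lambda q},\qquad\Phi=\operatorname{diag}(\phi),$$

$$Z=F-q(I-C),\qquad Z_\tau=Z+\frac{\tau^2g}{d+\kappa q}I.$$

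After eliminating $\hat x,\hat\zeta,\hat\zeta',\hat\zeta''$, the last two rows give $Z_\tau\hat y'=\kappa(2-q)\hat\xi$ and $Z_\tau\hat y''=\beta(2-q)\Phi\hat\xi$. The remaining equations are $y_{k,i}=\mathsf P(v_{k,i})$ and

$$\hat v=H\hat y+\epsilon(2-q)(F^{-1}\hat\xi)\otimes b,\qquad D\hat\xi=-\epsilon q\,\mathrm{col}\{b^{\mathsf T}\hat y_k\}.\tag{19}$$

The following matrices act on the agent index:

$$H=F^{-1}\big[q(I-C)-\kappa g(\ell_\kappa+\ell_\omega)I\big],\qquad
D=(d+\nu q)I+g\big(\kappa^2Z_\tau^{-1}+\beta^2\Phi Z_\tau^{-1}\Phi\big).$$

The estimates below also show that these inverses exist.

**Estimates for $H$.** For $0<\lambda\le1$, we have $|d+\lambda q|^2=\lambda^2+(1-\lambda)|d|^2$. It follows that

$$|\ell_\lambda|\le1,\qquad\operatorname{Re}\ell_\lambda\ge\frac\lambda2,\qquad
\operatorname{Re}(d\ell_\lambda)=\frac{\lambda(1-\lambda/2)|d|^2}{\lambda^2+(1-\lambda)|d|^2}.$$

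In particular, $\operatorname{Re}(d\ell_\kappa)\ge0$ and $\operatorname{Re}(d\ell_\omega)\ge\omega/3$. The eigenvalue $H_0=q-\kappa g(\ell_\kappa+\ell_\omega)$ of $H$ on $\mathbb 1$ therefore satisfies

$$|H_0|\le2,\qquad\operatorname{Re}(1-H_0)\ge\tfrac{\kappa^2}2,\qquad\operatorname{Re}(dH_0)\le-\tfrac{\kappa\omega}3+O(|d|^2).\tag{20}$$

On an eigenvector of $C$ with eigenvalue $c'>0$, we have $\operatorname{Re}F=1-\mu_xc'/2>1-c'$ and $F^{-1}=d/(1-(1-\mu_xc')q)=O(|d|)$. Hence, for small $\kappa$,

$$\|H\|\le1-\tfrac{\kappa^2}2\quad\text{and}\quad H=O(|d|)\qquad\text{on }\mathbb 1^\perp.\tag{21}$$

**Estimates for $D$.** The eigenvalue of $Z$ on $\mathbb 1$ is $d$. Its other eigenvalues are $n_{c'}/d$, where $n_{c'}=d^2+c'qd+\mu_xc'q$. They have positive real part, and $n_{c'}(1)>0$, so $n_{c'}$ has no zero on the unit circle. Choose $\kappa$ small enough that $m_{c'}=1+\kappa^2g/n_{c'}$ satisfies $|m_{c'}-1|\le\frac1{10}$ there.

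We have $\Phi Z^{-1}\Phi=\phi\phi^{\mathsf T}/(Kd)+O(|d|)$. Since there are finitely many $q$, we can choose $\tau$ so that $\|Z_\tau^{-1}-Z^{-1}\|\le\omega^2|d|$. Then $D=D_0+\mathcal E$ with $\mathcal E=O(\omega^2|d|)$. The matrix $D_0$ is diagonal in an orthogonal eigenbasis of $C$ that contains $\mathbb 1$ and $\phi$, with entries

$$\frac{(1-\kappa^2)d^2+\kappa^2}d+\nu q\ \text{ on }\mathbb 1,\qquad dm_c+\nu q+\frac{\beta^2g}d\ \text{ on }\phi,\qquad dm_{c'}+\nu q\ \text{ otherwise.}$$

The first entry is bounded away from zero, because $d$ is never purely imaginary and nonzero. By (18), the third has modulus at least $0.7|d|$. The second has modulus at least $0.4|d|$ unless $q\in\{q_1,\bar q_1\}$, where $q_1=e^{-\jmath\omega}$, since otherwise $|d|\ge2\sin\omega$.

Call the $\phi$-component at $q_1,\bar q_1$ *resonant*, and let $\Pi$ remove it. On the range of $\Pi$,

$$D_0^{-1}=O(1/|d|),\qquad F^{-1}D_0^{-1}=O(1),\qquad\Pi\mathcal ED_0^{-1}=O(\omega^2).\tag{22}$$

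### C. Solving the Non-Resonant Equations

Prescribe the resonant component of $\hat\xi(q_1)$ to be $X\phi$, with the conjugate value at $\bar q_1$, where

$$X=\frac{1+\mu_xc\,q_1/(1-q_1)}{2\epsilon(2-q_1)}=\frac{\mu_xc}{2\jmath\epsilon\omega}\,(1+O(\omega)).$$

Its contribution to $v$ in (19) is exactly $f_{k,i}=\phi_kb\cos(\omega i)$.

By (22), the non-resonant part of the second equation in (19) determines $\Pi\hat\xi$ as an affine function of $\hat y$. The contribution of $\Pi\hat\xi$ to $v$ is $H_1y+f_1$, where $H_1(q)=O(\epsilon^2)$. The sequence $f_1$, which comes from $\Pi\mathcal EX\phi$, is a sinusoid of frequency $\omega$ and size $O(\omega^2)$.

Set $H(1)=H_1(1)=0$ and prescribe the mean of $v$ to be $\mathbb 1\otimes v^\circ$. We must solve

$$v=\mathbb 1\otimes v^\circ+f+f_1+(H+H_1)y,\qquad y_{k,i}=\mathsf P(v_{k,i}).\tag{23}$$

Equivalently, with the subdifferential applied at each agent and time,

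$$\mathbb 1\otimes v^\circ+f+f_1\in(I-H-H_1)y+\tfrac1K\partial h_0^*(y).$$

The operator $I-H-H_1$ is real and commutes with time shifts. By (20) and (21), it is $\kappa^2/4$-strongly monotone for small $\epsilon$. The inclusion therefore has a unique solution. This solution is continuous in $(\nu,\beta)$ and $4/\kappa^2$-Lipschitz in the left side. Comparing it with its own time shift gives

$$\|\Delta y\|=O(\omega),\qquad\text{and hence}\qquad\sum_{q\ne1}|d|^r\|\hat y(q)\|^2=O(\omega^r)\quad(r=0,1,2).\tag{24}$$

### D. The Proximal Map Supplies Energy

Let $\bar y_i=\frac1K\sum_ky_{k,i}$, and let $\varrho$ be the norm of $\bar y$ minus its time average. By (20), (21), (23) and (24),

$$\|v-\mathbb 1\otimes v^\circ-f\|\le2\varrho+O(\epsilon^2+\omega).$$

Since $\mathsf P$ is nonexpansive, the same bound holds for the distance from $\bar y$ to the sequence $\psi(\cos\omega i)$. That sequence is thus within $3\varrho+O(\epsilon^2+\omega)$ of a constant. By (17), its distance from the constants has a positive limit as $N\to\infty$. Hence $\varrho\ge\varrho_0>0$ for all small $\epsilon,\omega$, with $\varrho_0$ independent of them.

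Convexity gives $y_{k,i}^{\mathsf T}\Delta v_{k,i}\ge\Delta\Psi(v_{k,i})$. Averaging over a period yields $\langle y,\Delta v\rangle\ge0$. Substitute (23), and apply Parseval's identity with (20), (21) and (24):

$$0\le\langle y,\Delta f\rangle-\tfrac{\kappa\omega}3\varrho^2+O(\epsilon^2\omega+\omega^2).$$

Let $Y=\frac1K\sum_k\phi_kb^{\mathsf T}\hat y_k(q_1)$. Then $Y=O(1)$ by (24), and

$$\langle y,\Delta f\rangle=\operatorname{Re}\big(\bar Y(1-q_1)\big)=\omega\operatorname{Im}Y+O(\omega^2).$$

Therefore, for small $\epsilon,\omega$, and uniformly over (18),

$$\operatorname{Im}Y\ge\kappa\varrho_0^2/4.\tag{25}$$

### E. The Resonant Equation and the Means

By (22) and (24), $\hat\xi(q_1)=O(|X|)$. The resonant equation at $q=q_1$ is thus

$$\big(dm_c+\nu q+\beta^2g/d+O(\omega^3)\big)X=-\epsilon qY.$$

Divide by $\omega X$, use $d=\jmath\omega+O(\omega^2)$, and separate the real and imaginary parts. The equation becomes

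$$\frac\nu\omega=\frac{2\epsilon^2}{\mu_xc}\operatorname{Im}Y+O(\omega),\qquad
\frac{\beta^2}{\omega^2}=m_c(1)+\frac{2\epsilon^2}{\mu_xc}\operatorname{Re}Y+O(\omega).$$

The right sides, including the remainders, are continuous in $(\nu,\beta)$. Take $\epsilon$ small and then $\omega\ll\epsilon^2$. By (25), the right sides lie in $(0,\frac1{10}]$ and $[\frac12,\frac32]$, respectively. Brouwer's theorem on the rectangle (18) now gives an exact solution with $\nu>0$. In particular, each $J_k$ is strongly convex.

It remains to satisfy the equations at $q=1$. Give all entries of $y',y''$ one common mean, large enough that they are always positive. The proximal map on those rows is then the identity for either choice of $\mathcal K$. On every row, the mean of the proximal argument is a consensus vector, so the averaged $x$-update holds.

Choose the mean of $x$ so that $x_{-1}=0$. Since $\mathcal B$ is onto, we can choose the mean of $w$ to satisfy the averaged $v$-update. Finally, choose the $l_k$ to satisfy the averaged $w$-update. We obtain an $N$-periodic run of (3), and $w_i$ is non-constant because $X\neq0$. ∎

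## Appendix E: Proof of Theorem 3

Under (7), Lemma 2 shows that $z_i$ is bounded and $\Delta z_i\to0$. Any cluster point is a fixed point, and applying (8) to it proves that $z_i$ converges. Lemma 1 and (5) then give convergence of $(w_i,y_i)$ to a solution. For $h=\iota_{\{0\}}$ and $s_{-1}=0$, recursion (4) coincides with (3), so necessity follows from Theorem 1.

Now let Assumption 3 hold, and take a fixed point with $x^o\in\operatorname{range}\mathcal L$. Fix $i\ge1$, drop this index, and write $\varepsilon=\varepsilon_i$. Let $\tilde g=\nabla\mathcal J(w)-\nabla\mathcal J(w^o)$, and let $\tilde r$ be the error in the subgradient of $\mathcal R$. Equations (4) and (5) give

$$\mathcal L\tilde p,\ \ \mathcal L\tilde s,\ \ \tilde p-\tilde y=O(\varepsilon),\qquad
\tilde g+\tilde r=-\mathcal B^{\mathsf T}\tilde p+O(\varepsilon),\qquad
\tilde s=\mathcal B\tilde w+\mathcal L\tilde x+O(\varepsilon),\tag{26}$$

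with constants that do not depend on the run. Apply $\mathcal L$ to the last relation. Since $\tilde x\in\operatorname{range}\mathcal L$, we get $\|\tilde x\|=O(\|\tilde w\|+\varepsilon)$, and then the same bound for $\|\tilde s\|$.

Put $n=\|\tilde w\|+\|\tilde p\|+\varepsilon$, and let $\nu$ be the normalized strong-convexity constant. By monotonicity and (26),

$$\nu\|\tilde w\|^2+\tilde y^{\mathsf T}\tilde s\le\tilde w^{\mathsf T}(\tilde g+\tilde r)+\tilde y^{\mathsf T}\tilde s=\tilde p^{\mathsf T}\mathcal L\tilde x+O(\varepsilon n)=O(\varepsilon n).\tag{27}$$

Under Assumption 3-I, $\mathcal H^*$ is strongly convex, so $\tilde y^{\mathsf T}\tilde s$ is at least a positive multiple of $\|\tilde y\|^2$.

Under Assumption 3-II, we have $\tilde r=0$ and $\tilde y^{\mathsf T}\tilde s\ge0$. Moreover $\mathcal B\mathcal B^{\mathsf T}+\mathcal L^2\succ0$, since a null vector would be $\mathbb 1\otimes t$ with $B^{\mathsf T}t=0$. Hence (26) gives $\|\tilde p\|=O(\|\tilde w\|+\varepsilon)$.

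In either case (27) yields $n^2=O(\varepsilon n)$, and so $\|z_i-z^o\|=O(\varepsilon_i)$. By (8), $V_i\le c_4\varepsilon_i^2$ for some constant $c_4$. Therefore $(1+c_3/c_4)V_i\le V_{i-1}$. Since the first iteration is Lipschitz, (10) follows. ∎
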